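# Iterative Outcome Weighted Learning Can Drift to a Regime That Counts Only Half the Gain from Later Tailoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative outcome weighted learning (IOWL) starts from an estimated two-stage treatment regime and repeatedly refits each rule on the subjects who followed the other. We ask where this iteration goes. We study Gaussian support vector machines in which the second stage has an intercept and a polynomially narrower kernel than the first. We assume smoothness and margin conditions, a second treatment that is optimal on most of the covariate range, and some patients for whom the first choice is clear-cut.

Every fixed iterate is consistent, but the iteration ascends a hidden objective in which the gain from tailoring the second treatment has weight one half. Under light first-stage regularization, unless an explicit vector vanishes, the regret is bounded away from zero at almost all iterates of a long run and at any fixed point reached. Under heavier regularization and a connectedness condition, we show that the limit is the regime maximizing the half-weighted criterion. The transition takes a number of iterations of the order of the inverse bandwidth, and it can cost up to half of the optimal value. Giving the discarded subjects a slowly vanishing weight restores consistency uniformly over all iterations.

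## 1 Introduction

The merit of an initial treatment often lies in what can be done afterwards. One therapy may be mediocre when followed by standard care and excellent when the next step is adapted to the patient's response. Dynamic treatment regimes (DTRs) account for this by judging each decision together with the decisions that follow it (Murphy, 2003).

Outcome weighted learning estimates a treatment rule by weighted classification (Zhao et al., 2012). Its backward extension, BOWL, fits the last rule first and then fits each earlier rule on the subjects who followed the later ones (Zhao et al., 2015). The same paper introduced an iterative refinement, IOWL. The second rule is refitted on the subjects who followed the first, the first is refitted on those who followed the new second rule, and the cycle is repeated. The authors state that the expected value increases at every iteration and that every iterate is consistent. They prescribe iterating until the estimated value converges, and use five iterations in their experiments.

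Later work has improved the efficiency of backward learning (Liu et al., 2018), made use of partially matching trajectories (Ye et al., 2023), and supplied Bayesian versions (Rockwell et al., 2026). Fisher consistency of simultaneous learning has been examined in depth (Laha et al., 2024, 2025), as has the single-stage kernel theory (Wang, 2026). We know of no analysis of the long-run behavior of IOWL. The question may appear harmless, because positive reweighting of a population does not change its unrestricted optimal rule (Kallus, 2021). In IOWL, however, some weights are zero, and the zeros move with the estimate.

We analyze the sample iteration, with the same data reused at every step. Our results concern two equally randomized stages, hinge loss and Gaussian kernels, under conditions (C1)–(C4) and tuning (T) of Section 3. In particular, the second-stage machine has an intercept and is much more local than the first. Our findings are as follows.

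1. IOWL is, up to a uniformly small error per step, a minorize–maximize algorithm. The objective it ascends gives only half credit for the gain from second-stage tailoring.
2. With light first-stage regularization, each fixed iterate is consistent and the long run is inconsistent, unless an explicit vector vanishes. For a threshold rule in one covariate, the exception requires the two initial treatments to have equal tailoring gains at the threshold.
3. With heavier regularization, we find the speed of the decision boundary, the number of iterations for which consistency lasts, and, under a connectedness condition, the limit. The limit retains at least half of the optimal value, and one half is sharp.
4. A weight tending slowly to zero on the discarded subjects removes the problem.

Several related ideas come from other fields. Beliefs that persist because alternatives go untried define self-confirming equilibrium (Fudenberg and Levine, 1993). Retraining can settle at suboptimal points when a predictor changes its own data distribution (Perdomo et al., 2020). Alternating smoothing and thresholding is the scheme of Merriman et al. (1994), whose fronts and energy were studied by Ishii et al. (1999) and Esedoḡlu and Otto (2015). Bungert et al. (2024) connect adversarial training to a geometric motion of decision boundaries. Our contribution is to derive such dynamics from IOWL on a fixed randomized trial, and to identify the treatment problem that they solve.

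Section 2 describes the algorithm and its population form. Section 3 states the results, Section 4 gives an example, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 General Methodology

### 2.1 Two-Stage Regimes

We observe $n$ independent copies of $(X_1,A_1,X_2,A_2,R)$, where $X_1\in[0,1]^p$, $X_2\in[0,1]^{m-p}$ with $m>p$, and $R\in[0,1]$ is a terminal reward. Given the past, each treatment $A_j$ is uniform on $\{-1,1\}$. Write $H_2=(X_1,X_2,A_1)$. A regime has value
$$V(d_1,d_2)=E\big[4R\,I\{A_1=d_1(X_1)\}\,I\{A_2=d_2(H_2)\}\big].$$
The largest value is $V^*$, and $V^*-V$ is the regret. The symbols $P$ and $E$ refer to a new subject, with fitted rules held fixed, and $\mathbb P_n$ is the sample average.

Let $\mu(h,a)=E(R\mid H_2=h,A_2=a)$, $\Delta_2=\mu(\cdot,1)-\mu(\cdot,-1)$ and $d_2^*=\operatorname{sign}\Delta_2$, with $\operatorname{sign}0=-1$. Define
$$Q(x,a)=E\{\max_b\mu(H_2,b)\mid X_1=x,A_1=a\},\qquad Q^0(x,a)=E\{\mu(H_2,-1)\mid X_1=x,A_1=a\}.$$
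We call $B=Q-Q^0\ge0$ the *tailoring gain*. The optimal first rule is $d_1^*=\operatorname{sign}\Delta$, where $\Delta=Q(\cdot,1)-Q(\cdot,-1)$. It maximizes $Q^0+B$.

The rule that maximizes $Q^0+B/2$ instead is
$$d_1^\dagger=\operatorname{sign}\Gamma,\qquad \Gamma=(Q+Q^0)(\cdot,1)-(Q+Q^0)(\cdot,-1).$$
We call it the *halfway rule*.

### 2.2 Backward and Iterative Outcome Weighted Learning

Let $\phi(z)=(1-z)_+$. At stage $j$, let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space with kernel $k_j(h,h')=\exp(-\sigma_j^2|h-h'|^2)$. Given weights $\omega(X_1,A_1)\in[0,1]$, one cycle consists of two steps.

**Step 1.** Over $f_2=\beta_0+u$, minimize
$$\mathbb P_n\big[2R\,\omega\,\phi\{A_2f_2(H_2)\}\big]+\lambda_2\|u\|^2,$$
and put $\hat d_2=\operatorname{sign}\hat f_2$. We select, by a fixed convention, a minimizer with $|\beta_0|\le1+\|u\|_\infty$. One always exists.

**Step 2.** Minimize
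$$\mathbb P_n\big[4R\,I\{A_2=\hat d_2(H_2)\}\,\phi\{A_1f_1(X_1)\}\big]+\lambda_1\|f_1\|^2,$$
and put $\hat d_1=\operatorname{sign}\hat f_1$.

BOWL takes $\omega\equiv1$, and we denote its output by $\hat d^{\,0}=(\hat d_1^{\,0},\hat d_2^{\,0})$. Following Section 2.3 of Zhao et al. (2015), IOWL obtains $\hat d^{\,k+1}$ by taking $\omega=I\{A_1=\hat d_1^{\,k}(X_1)\}$.

### 2.3 A Different View of the Iteration

Suppose the current first rule is $d$. Step 1 sees no subject with $A_1\ne d(X_1)$, yet Step 2 needs $\hat d_2$ on those subjects too. Away from its training data, a local machine returns the sign of its intercept. We will prove that the refitted rule is close to
$$d_2[d](h)=\begin{cases}d_2^*(h),&a_1=d(x_1),\\-1,&a_1\neq d(x_1).\end{cases}$$

Accordingly, let $w_a^d(x)$ equal $Q(x,a)$ if $a=d(x)$ and $Q^0(x,a)$ otherwise. The population form of Step 2 maximizes
$$G_d(f)=E\sum_{a=\pm1}w^d_a(X_1)\min\{af(X_1),1\}-\lambda_1\|f\|^2 .$$
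Denote the maximizer by $Td$ and the maximum by $\Pi(d)\in[0,1]$. Let $T_*$ be the maximizer when the weights are $Q(x,a)$ for both treatments. With $g=B(\cdot,1)+B(\cdot,-1)$, the contrast seen by Step 2 is
$$D_d=w_1^d-w_{-1}^d=(\Gamma+g\,d)/2. \tag{2.1}$$

Call $d$ *self-confirming* if $dD_d>0$ almost surely. The optimal rule is self-confirming when $P(\Delta=0)=0$, since $d_1^*D_{d_1^*}\ge|\Delta|$. Pointwise, then, refitting only reinforces the optimal decision. But a kernel pools subjects from both sides of the boundary. There the term $gd$ cancels and $\Gamma$ remains.

## 3 Theoretical Results

All results in this section assume the following conditions, where $c_0,c_1,\alpha>0$.

- **(C1)** We have $\mu\ge c_0$. The contrast $\Delta_2$ is Lipschitz, and $P(|\Delta_2|\le t)\le Ct^\alpha$. The history $H_2$ has an almost everywhere positive density on $[0,1]^m\times\{-1,1\}$.
- **(C2)** For all $x_1,a_1$, we have $\int d_2^*(x_1,x_2,a_1)\,dx_2\le-c_1$.
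- **(C3)** The density $\rho$ of $X_1$ is positive on $(0,1)^p$. Extended by zero, $\rho$, $\rho Q(\cdot,a)$ and $\rho Q^0(\cdot,a)$ are $C^2$ on $\mathbb R^p$. Also $P(\Delta=0)=0$.
- **(C4)** For some $x\in(0,1)^p$ and some $a$, we have $Q^0(x,a)>Q(x,-a)$.

Condition (C2) says that one second treatment, labeled $-1$, is best on most of the range of $X_2$. It determines the sign of the intercept. Condition (C4) says that for some patients the first choice is right even without later tailoring.

The tuning is
$$\lambda_1=\Lambda\sigma_1^{-p-\kappa},\qquad\lambda_2=\sigma_2^{-m-\kappa_2},\qquad\sigma_1\to\infty,\qquad\sigma_1^M\le\sigma_2\le n^{1/(11m)}. \tag{T}$$
Here $\Lambda>0$, $\kappa\in[0,2]$, $\kappa_2\in(0,1]$ and $M=(2p+15)/\gamma$, where $\gamma=\min\{1/6,\alpha\kappa_2/(2+2\alpha)\}$. If $\kappa=0$, we require $\Lambda\ge\pi^{p/2}\sup\rho$. For $\kappa>0$, penalty and bandwidth obey the power relation in Theorem 3.4 of Zhao et al. (2015), with dimension counted over the continuous coordinates. We have not optimized the exponents.

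### 3.1 The Objective That IOWL Ascends

Put $\eta_n=\sigma_1^{-5}$ and $\operatorname{dist}(d,d')=P\{d(X_1)\ne d'(X_1)\}$.

**Proposition 3.1.** *There are events $\Omega_n$, with probability tending to one, on which*
$$P(\hat d_2^{\,0}\ne d_2^*)\le\eta_n,\qquad\|\hat f_1^{\,0}-T_*\|_\infty\le\eta_n, \tag{3.1}$$
*and, simultaneously for all $k\ge0$,*
$$P\big(\hat d_2^{\,k+1}\ne d_2[\hat d_1^{\,k}]\big)\le\eta_n,\qquad\|\hat f_1^{\,k+1}-T\hat d_1^{\,k}\|_\infty\le\eta_n. \tag{3.2}$$

**Proposition 3.2.** *Let $G(f)=G_{\operatorname{sign}f}(f)$. For all $d$ and $f$,*
$$0\le G(f)-G_d(f)\le E(|f|-df). \tag{3.3}$$
*On $\Omega_n$, we have $\Pi(\hat d_1^{\,k+1})\ge\Pi(\hat d_1^{\,k})-2\eta_n$ for every $k$.*

Thus $G_d$ minorizes $G$ and touches it when $d=\operatorname{sign}f$. The population iteration is therefore a minorize–maximize algorithm for $G$ (Hunter and Lange, 2004). At a function $f=d$ with values in $\{-1,1\}$, the unpenalized part of $G$ equals
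$$2E\big[Q^0\{X_1,d(X_1)\}+\tfrac12B\{X_1,d(X_1)\}\big]-E\big[Q^0(X_1,1)+Q^0(X_1,-1)\big].$$
This is maximized by the halfway rule. Since $G$ need not be concave, it remains to determine whether the iteration actually leaves its starting point.

### 3.2 Consistency of Fixed Iterates and Inconsistency of the Long Run

For a rule $d$, define the vector
$$J(d)=\int_{\{d=1\}}\nabla(\rho\Gamma)(x)\,dx .$$

**Theorem 3.3.** *Let $0<\kappa\le2$.*

*(a) For each fixed $k$, $V(\hat d^{\,k})\to V^*$ in probability.*

*(b) If $d$ is self-confirming and $J(d)\neq0$, there are $\delta,C>0$ such that, with probability tending to one, for every $K\ge1$,*
$$\frac1K\#\{k<K:\operatorname{dist}(\hat d_1^{\,k},d)\le\delta\}\le C\Big(\frac{\sigma_1^{2+\kappa}}K+\frac1{\sigma_1}\Big).$$

*(c) If $J(d_1^*)\ne0$, there is $\delta'>0$ such that the same bound holds for the fraction of $k<K$ with $V(\hat d^{\,k})>V^*-\delta'$. With probability tending to one, any fixed point reached by IOWL has regret at least $\delta'$.*

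**Remarks.** If $p=1$ and $d(x)=\operatorname{sign}(x-t)$, then $J(d)=-\rho(t)\Gamma(t)$. A self-confirming interior threshold can therefore hold the iteration only if it is a zero of the halfway contrast. At the optimal threshold $t^*$, we have $\Gamma(t^*)=B(t^*,-1)-B(t^*,1)$. Part (c) applies whenever these two gains differ.

### 3.3 Speed, Time Scale and Limit

When $\kappa=0$ the motion can be described explicitly. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.4.** *Let $\kappa=0$. All limits below are in probability.*

*(a) Let $x_0\in(0,1)^p$ satisfy $\Delta(x_0)=0$, $\nabla\Delta(x_0)\ne0$ and $|\Gamma(x_0)|<g(x_0)$. Put*
$$\nu=\frac{\nabla\Delta(x_0)}{|\nabla\Delta(x_0)|},\qquad v=\frac1{\sqrt2}\,\Phi^{-1}\Big(\frac12+\frac{\Gamma(x_0)}{2g(x_0)}\Big).$$
*For fixed $k$ and $z$ with $\nu^\top z+kv\ne0$, we have $\hat d_1^{\,k}(x_0+z/\sigma_1)\to\operatorname{sign}(\nu^\top z+kv)$.*

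*(b) If $k_n/\sigma_1\to0$, then $\max_{k\le k_n}\{V^*-V(\hat d^{\,k})\}\to0$.*

*(c) Suppose that $P(\Gamma=0)=0$, and that each connected component of $\{x\in(0,1)^p:\Gamma(x)\ne0\}$ contains a point where $\Delta\Gamma>0$. If $k_n/\sigma_1\to\infty$, then*
$$\sup_{k\ge k_n}\operatorname{dist}(\hat d_1^{\,k},d_1^\dagger)\to0,\qquad\sup_{k\ge k_n}\big|V(\hat d^{\,k})-V(d_1^\dagger,d_2^*)\big|\to0.$$

The condition in (c) asks only that the halfway rule be correct somewhere in each of its treatment regions.

**Proposition 3.5.** *We have*
$$V(d_1^\dagger,d_2^*)\ \ge\ V^*-\tfrac12E\,B\{X_1,d_1^*(X_1)\}\ \ge\ \tfrac12V^* .$$
*Over distributions satisfying the conditions of Theorem 3.4(c), the infimum of $V(d_1^\dagger,d_2^*)/V^*$ is $1/2$.*

**Remarks.** The drift begins at once: each of the first iterations moves the boundary by about $v/\sigma_1$. Under the conditions of (c), if $\operatorname{dist}(d_1^\dagger,d_1^*)>0$, the expected value tends to $V^*$ at $k=0$ and to a smaller number at $k=k_n$. The assertion that iteration always increases the expected value is therefore false for this implementation.

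### 3.4 Restoring Consistency

**Theorem 3.6.** *Let $0\le\kappa\le2$. Replace the IOWL weights by*
$$\omega=\varepsilon_n+(1-\varepsilon_n)I\{A_1=\hat d_1^{\,k}(X_1)\},\qquad\sigma_2^{-\kappa_2/2}\le\varepsilon_n\le1 .$$
*Then $\sup_{k\ge0}\{V^*-V(\hat d^{\,k})\}\to0$ in probability.*

The weight $\varepsilon_n$ may tend to zero, so the second-stage fit can still concentrate on subjects who followed the first rule.

## 4 An Example

We compare a dependable initial treatment with one that works only when followed up correctly. Fix $\epsilon\in(0,1/20)$, and let both covariates be scalar. Let $X_1\sim\mathrm{Beta}(4,N)$, with $N$ large enough that $EX_1\le\epsilon$. Let $X_2$ be independent of $(X_1,A_1)$, with a bounded positive density and $P(X_2\ge7/8)\ge1-\epsilon$.

Let $\chi(x_2)$ be $8(x_2-3/4)$ clipped to $[-\epsilon,1]$. Let $R$ be Bernoulli with mean
$$\mu(h,a_2)=\begin{cases}\frac12+(\frac12-\epsilon)x_1+\epsilon\,\chi(x_2)I(a_2=1),&a_1=1,\\[2pt]2\epsilon+(1-5\epsilon)\,\chi(x_2)I(a_2=1),&a_1=-1.\end{cases}$$
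Conditions (C1)–(C3) hold with $c_0=\epsilon$, $c_1=1/2$ and $\alpha=1$. Since $1-4\epsilon\le Q(x,-1)\le1-3\epsilon$, condition (C4) holds near $x=1$, and $\Delta>0$ there. Moreover $\Gamma\ge\epsilon$ everywhere, so Theorem 3.4(c) applies with $d_1^\dagger\equiv1$.

Under (T) with $\kappa=0$, the success probability of BOWL tends to $V^*\ge1-4\epsilon$. In the long run, IOWL assigns almost everyone the dependable treatment, and its limiting success probability is at most $1/2+2\epsilon$.

## 5 Discussion

Consistency of every fixed iterate does not justify running a statistical algorithm to convergence. In our setting, each refit forgets how to follow up the treatment that is not currently recommended. Smoothing converts this into a small displacement of the boundary, and the displacements accumulate. The weight one half arises because a symmetric kernel centered on a flat boundary has half its mass on each side.

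The results are asymptotic, and we report no simulations. They do not contradict the experiments of Zhao et al. (2015), which used linear kernels and five iterations. A stopping rule with a fixed tolerance may also end the iteration before much drift occurs. The separation of bandwidths is used to prove Proposition 3.1, and Theorems 3.3 and 3.4 hold for any procedure satisfying its conclusions.

We have not treated comparable bandwidths, linear kernels or more than two stages. For $\kappa>0$ we prove inconsistency and a constraint on possible limits, but convergence to the halfway rule remains open.

## Appendix A. Proofs

Constants $c,C>0$ depend only on the distribution, the constants in (T), and any fixed rule or compact set under discussion. We take $n$ large. Volumes are denoted by $|\cdot|$, and $\bar k$ is the relevant Gaussian kernel normalized to integrate to one.

On $\mathbb R^j$, the kernel's integral operator has norm $(\pi/\sigma^2)^{j/2}$. Hence
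$$\|\bar k*F\|^2\le C\sigma^j\|F\|_{L^2}^2,\qquad\|f\|_{L^2}^2\le C\sigma^{-j}\|f\|^2,\qquad\|f\|_\infty\le\|f\|. \tag{A.1}$$
These bounds also hold on $\mathbb R^m\times\{-1,1\}$, with $j=m$ and convolution taken within each treatment. Indeed, $k_2$ is the product of the Gaussian kernel on $\mathbb R^m$ and a $2\times2$ matrix with eigenvalues $1\pm e^{-4\sigma_2^2}$. Our use of smoothed rules as comparators follows Steinwart and Scovel (2007).

For weights $w_{\pm1}\in[c_0,1]$ with difference $D=w_1-w_{-1}$, the excess hinge loss is $e(z)=|D|-\sum_aw_a\min(az,1)$. If $\bar z$ is $z$ clipped to $[-1,1]$, then
$$e(\bar z)=|D||\bar z-\operatorname{sign}D|,\qquad e(z)\ge e(\bar z)+c_0|z-\bar z|\ge c_0|D||z-\operatorname{sign}D|. \tag{A.2}$$

**Lemma A.1.** *There is $c_2>0$ such that $\sup_{[0,1]^p}|Td|\ge2c_2$ for every $d$, and likewise for $T_*$.*

*Proof.* By (C4), there are a ball $S\subset(0,1)^p$ and a treatment $a$ with $aD_d\ge c$ on $S$ for all $d$. For $f=ta\,\bar k*I_S$ with $0<t\le1$, (A.1) gives
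$$G_d(f)\ge t\{cP(X_1\in S)-o(1)\}-Ct^2 .$$
For a small fixed $t$, this is at least a positive constant $2c_2$. On the other hand, $G_d(Td)\le\sup_{[0,1]^p}|Td|$. The argument for $T_*$ is the same. ∎

Call $f$ *admissible* if $\|f\|\le2\lambda_1^{-1/2}$ and $\sup_{[0,1]^p}|f|\ge c_2$. Let $N_r(f)$ be the set of points of the cube within distance $r$ of a zero of $f$ in the cube. The next lemma lets us reuse the data indefinitely.

**Lemma A.2.** *For admissible $f$ and all $r>0$, $|N_r(f)|\le C(\sigma_1^2r)^{1/3}$.*

*Proof.* We use two facts about a nonzero polynomial $q$ of degree at most $L$ on $\mathbb R^p$.

- If $S\subset[0,1]^p$ has positive volume, then $\sup_{[0,1]^p}|q|\le(4p/|S|)^L\sup_S|q|$ (Brudnyi and Ganzburg, 1973).
- The points of the cube within $r$ of $\{q=0\}$ have volume at most $C_pLr$ (Wongkew, 1993).

We may assume that $\sigma_1^2r$ is below a small constant. Put $L=\lceil(\sigma_1/r)^{2/3}\rceil\ge\sigma_1^2$. By the reproducing property, directional derivatives of $f$ of order $L$ are bounded by
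$$\|f\|\sigma_1^L\{(2L)!/L!\}^{1/2}\le\|f\|(2\sigma_1)^L\sqrt{L!}.$$
The Taylor polynomial $q$ of degree $L-1$ at the origin therefore satisfies, on the cube,
$$|f-q|\le\zeta:=\|f\|(4ep\sigma_1^2/L)^{L/2}.$$
Since $\|f\|^{1/L}\le C$, we have $\zeta^{1/L}\le C(\sigma_1^2r)^{1/3}$, and in particular $\zeta<c_2/2$.

By the first fact, the subset $S=\{|q|\le\zeta\}$ of the cube has volume at most $4p(2\zeta/c_2)^{1/L}$. It contains the zeros of $f$. Every point of $N_r(f)\setminus S$ is thus within $r$ of $\{q^2-\zeta^2=0\}$, and such points have volume at most $CLr$. Both volumes are at most $C(\sigma_1^2r)^{1/3}$. ∎

### Proof of Proposition 3.1

We treat together the weights $\omega=\varepsilon+(1-\varepsilon)I\{A_1=d(X_1)\}$, where $d=\operatorname{sign}f$ for an arbitrary admissible $f$, and either $\varepsilon=0$ or $\sigma_2^{-\kappa_2/2}\le\varepsilon\le1$. BOWL is the case $\varepsilon=1$. All bounds will be uniform in $f$ and $\varepsilon$.

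*A uniform law.* Partition $[0,1]^p$ into cells of side $1/\lceil\sigma_2^5\rceil$. A *block* is an event $\{X_1\in\text{cell},\,A_1=a\}$. Let $\mathcal L$ consist of the functions
$$1,\qquad 2R\phi(A_2f_2),\qquad\min(|f_2-d_2^*|,1),\qquad4R\,I(A_2=b)\min(A_1f_1,1).$$
Here $b$ is either $d_2^*(H_2)$ or $-1$, $\|f_1\|\le2\lambda_1^{-1/2}$, and $f_2=\beta_0+u$ with $|\beta_0|,\|u\|\le3\lambda_2^{-1/2}$. Comparison with the zero function shows that all fitted functions lie in these balls.

Symmetrization and contraction bound the expected supremum deviation on one block by $C(n\lambda_2)^{-1/2}$. There are at most $C\sigma_2^{5p}$ blocks, and $\sigma_2^{10p+m+3}/n\to0$ by (T). Markov's inequality shows that
$$\Omega_n=\Big\{\sum_{\text{blocks }S}\ \sup_{\ell\in\mathcal L}|(\mathbb P_n-E)(I_S\ell)|\le\sigma_2^{-1}\Big\}$$
has probability tending to one. We work on $\Omega_n$.

Call a cell *clean* if $f$ has no zero in its closure. By Lemma A.2, the other cells have total volume, probability and empirical probability at most $C/\sigma_2$. The weight $\omega$ is constant on each block over a clean cell. Let $U$ be the set of histories over clean cells at which $\omega>0$.

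*The second stage where there are data.* Extend each $\Delta_2(\cdot,a)$ to a Lipschitz function on $\mathbb R^m$, and put $f_2^\circ=\bar k*(I_{[-1,2]^m}\operatorname{sign}\Delta_2)$. Then $|f_2^\circ|\le1$, and $\lambda_2\|f_2^\circ\|^2\le C\sigma_2^{-\kappa_2}$ by (A.1). If $Y$ has density $\bar k$, the excess loss of $f_2^\circ$ at $h$ is at most
$$2|\Delta_2(h)|\Pr\{|Y|\ge c|\Delta_2(h)|\}\le C/\sigma_2 .$$

Compare the Step 1 objectives at $\hat f_2=\hat\beta_0+\hat u$ and at $f_2^\circ$. Over cells that are not clean, the first loss is nonnegative and the second is at most 4. Over clean cells, apply the uniform law. This gives
$$E[I_U\,\omega\,e(\hat f_2)]+\lambda_2\|\hat u\|^2\le C\sigma_2^{-\kappa_2}.$$
By (A.1) and (A.2),
$$\|\hat u\|_{L^2}\le C,\qquad E\big[I_U|\Delta_2||\hat f_2-d_2^*|\big]\le C\sigma_2^{-\kappa_2/2}. \tag{A.3}$$
Splitting at $|\Delta_2|=\sigma_2^{-\kappa_2/(2+2\alpha)}$ gives $E[I_U\min(|\hat f_2-d_2^*|,1)]\le C\sigma_2^{-\gamma}$. The uniform law gives the same bound under $\mathbb P_n$. Hence
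$$(P+\mathbb P_n)(H_2\in U,\ \hat d_2\ne d_2^*)\le C\sigma_2^{-\gamma}. \tag{A.4}$$
If $\varepsilon>0$, then $U$ contains all histories over clean cells, and the restriction to $U$ can be dropped.

*The intercept when $\varepsilon=0$.* The optimality conditions for Step 1 give $\hat u=\sum_i\beta_ik_2(\cdot,H_{i2})$, with $\sum_i\beta_i=0$ and $|\beta_i|\le\omega_i/(n\lambda_2)$. All kernel sections have the same integral. Therefore $\int\hat u=0$ over $\mathbb R^m\times\{-1,1\}$.

Put $r=\sigma_2^{-1/2}$, and let $O$ be the $r$-neighborhood of the set of histories with $a_1=d(x_1)$. The Gaussian tail gives
$$\sup_{O^c}|\hat u|+\int_{O^c}|\hat u|\le C\lambda_2^{-1}e^{-\sigma_2/2}\to0. \tag{A.5}$$
A point of $O\setminus U$ either has $x_1\in N_r(f)$ or lies in a collar of width $r$ outside the cube. Thus $|O\setminus U|\to0$ by Lemma A.2. By (A.3) and the Cauchy–Schwarz inequality, $\int_{O\setminus U}|\hat u|\to0$. It follows that $\int_U\hat u\to0$.

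Let $S_n$ be the set of histories where the density of $H_2$ times $|\Delta_2|$ is at most $\sigma_2^{-\kappa_2/4}$. By (C1), $|S_n|\to0$. By (A.3),
$$\int_U|\hat f_2-d_2^*|\le C\sigma_2^{-\kappa_2/4}+(1+|\hat\beta_0|)|S_n|+C|S_n|^{1/2}.$$
Consequently $\hat\beta_0|U|=\int_Ud_2^*+o(1)(1+|\hat\beta_0|)$. Now $|U|\to1$, and $-1\le\int_Ud_2^*\le-c_1|U|$ by (C2). Hence $\hat\beta_0$ is bounded, and $\hat\beta_0\le-c_1/2$ for large $n$.

By (A.5), $\hat d_2=-1$ outside $O$. The cells meeting $N_r(f)$ lie in $N_{2r}(f)$. Combining Lemma A.2, the uniform law and (A.4), we obtain
$$(P+\mathbb P_n)(\hat d_2\ne d_2[d])\le C\sigma_1\sigma_2^{-\gamma}. \tag{A.6}$$

*The first stage.* Step 2 maximizes
$$\hat G(f_1)=\mathbb P_n[4R\,I(A_2=\hat d_2)\min(A_1f_1,1)]-\lambda_1\|f_1\|^2.$$
For $\varepsilon=0$, replace $\hat d_2$ by $d_2[d]$ using (A.6), discard the cells that are not clean, and apply the uniform law. On $\|f_1\|\le2\lambda_1^{-1/2}$, this gives $|\hat G-G_d|\le C\lambda_1^{-1/2}\sigma_1\sigma_2^{-\gamma}$. By strong concavity and (T),
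$$\|\hat f_1-Td\|^2\le C\lambda_1^{-3/2}\sigma_1\sigma_2^{-\gamma}\le C\sigma_1^{-p/2-11}\le\eta_n^2 .$$
For $\varepsilon>0$, the same argument with (A.4) gives $\|\hat f_1-T_*\|\le\eta_n$. In both cases, Lemma A.1 shows that $\hat f_1$ is admissible. Induction on $k$ proves (3.1) and (3.2). It also proves that (3.1) holds at every iterate of the modified algorithm in Theorem 3.6. ∎

### Proof of Proposition 3.2

Fix $x$, and put $s=\operatorname{sign}f(x)$. If $d(x)=s$, the integrands of $G(f)$ and $G_d(f)$ agree. Otherwise their difference is
$$B(x,s)\min\{|f(x)|,1\}+B(x,-s)|f(x)|\in[0,\,2|f(x)|].$$
This proves (3.3).

Now put $f=T\hat d_1^{\,k}$ and $d^+=\hat d_1^{\,k+1}$. By (3.2), $|f|-d^+f\le2\eta_n$ everywhere. Hence
$$\Pi(d^+)\ge G_{d^+}(f)\ge G(f)-2\eta_n\ge\Pi(\hat d_1^{\,k})-2\eta_n.\qquad∎$$

From now on we work on $\Omega_n$ and write $\sigma=\sigma_1$. Since $V(d,d_2[d])=V(d,d_2^*)$, (3.2) implies, for any rule $d$ and $k\ge1$,
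$$|V(\hat d^{\,k})-V(d,d_2^*)|\le C\{\operatorname{dist}(\hat d_1^{\,k},d)+\operatorname{dist}(\hat d_1^{\,k-1},d)+\eta_n\}. \tag{A.7}$$
Whenever (3.1) holds, the same bound holds without the middle term.

### Proof of Theorem 3.3

Let $d$ be self-confirming, and suppose $\operatorname{dist}(d',d)\le\delta$. The comparator $\bar k*(dI_{[0,1]^p})$ is bounded by one and converges to $d$ in $L^1(P)$. Its penalty is $O(\sigma^{-\kappa})$. Under the weights $w^{d'}$, the mean excess loss of $Td'$ is therefore at most $2\delta+o(1)$, uniformly in $d'$. By (A.2), for any $t>0$,
$$E|Td'-d|\le(c_0^{-1}+t^{-1})\{2\delta+o(1)\}+2\delta+2P(|D_d|\le t). \tag{A.8}$$
The right side can be made arbitrarily small by choosing $t$, then $\delta$, then $n$. The same comparison gives $E|T_*-d_1^*|\to0$. Induction with Proposition 3.1, followed by (A.7), proves (a).

For (b), suppose $\operatorname{dist}(\hat d_1^{\,k},d)\le\delta$. Put $f=T\hat d_1^{\,k}$ and $d^+=\hat d_1^{\,k+1}$. We show that translating $f$ produces a definite gain in $\Pi$.

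*Bounds on $f$.* The general representer theorem (Steinwart and Christmann, 2008, Chapter 5) gives
$$2\lambda_1f(x)=\int k_1(x,y)\theta(y)\,dy,$$
where $\theta(y)$ is $\rho(y)$ times a supergradient at $f(y)$ of $z\mapsto\sum_aw_a(y)\min(az,1)$, with the current weights $w_a$. Thus $|\theta|\le\rho$ and $\theta f\le\rho(2-c_0|f|)$. In particular,
$$\|f\|_\infty\le C\sigma^\kappa,\qquad\|\nabla^2f\|_\infty\le C\sigma^{2+\kappa}. \tag{A.9}$$

A nonnegative $C^2$ function $F$ with bounded Hessian satisfies $|\nabla F|^2\le CF$. Hence $r_t=(\rho+t)^{1/2}$ is Lipschitz uniformly in $t>0$. With $\psi=1/r_t$, this gives
$$\{\psi(x)-\psi(y)\}^2|\theta(x)\theta(y)|\le\{r_t(x)-r_t(y)\}^2\le C|x-y|^2.$$
Symmetrizing in $x$ and $y$, as in the localization formula for Schrödinger operators (Cycon et al., 1987), yields
$$2\lambda_1\int\psi^2\theta f=\iint k_1(x,y)(\psi\theta)(x)(\psi\theta)(y)+\frac12\iint k_1(x,y)\{\psi(x)-\psi(y)\}^2\theta(x)\theta(y).$$
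The first term is nonnegative. The second is at least $-C\sigma^{-p-2}\ge-C\lambda_1$, because $\kappa\le2$. Therefore $c_0\int\psi^2\rho|f|\le2+C$. Letting $t\downarrow0$ gives $\int_{[0,1]^p}|f|\le C$. By the Cauchy–Schwarz inequality,
$$\int\sqrt\rho\,|f-d|\le C(E|f-d|)^{1/2}. \tag{A.10}$$

*The gain from translation.* Write $G(f)=\int W\{x,f(x)\}\,dx-\lambda_1\|f\|^2$, where
$$W(x,z)=\rho(x)\{Q(x,s)\min(|z|,1)-Q^0(x,-s)|z|\},\qquad s=\operatorname{sign}z.$$
By (C3) and the inequality $|\nabla F|^2\le CF$, the map $z\mapsto\nabla_xW(x,z)$ is Lipschitz with constant $C\sqrt{\rho(x)}$. Also $W(\cdot,1)-W(\cdot,-1)=\rho\Gamma$ and $\int\nabla_xW(x,-1)\,dx=0$. Hence
$$\int\nabla_xW\{x,d(x)\}\,dx=J(d).$$

Put $\tau=J(d)/|J(d)|$. By (A.8) and (A.10), we can fix $\delta$ so small that
$$\int\tau^\top\nabla_xW\{x,f(x)\}\,dx\ge|J(d)|/2.$$
The translate $f_t=f(\cdot-t\tau)$ has the same norm as $f$. A change of variables, Taylor's theorem and (A.9) give, for $0<t\le1$,
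$$G(f_t)\ge G(f)+t|J(d)|/2-Ct^2\sigma^\kappa. \tag{A.11}$$

*The loss from keeping the weights fixed.* Define $\mathcal E(F)=E(|F|-d^+F)\ge0$. Then $\mathcal E(f)\le2\eta_n$, and
$$\mathcal E(f_t)\le\mathcal E(f_t)+\mathcal E(f_{-t})=2\mathcal E(f)+\int\rho\,(|f_t|+|f_{-t}|-2|f|)-\int\rho\,d^+(f_t+f_{-t}-2f).$$
In the first integral, move the second difference onto $\rho$. In the second, use the Hessian bound in (A.9). We obtain $\mathcal E(f_t)\le4\eta_n+Ct^2\sigma^{2+\kappa}$.

By (3.3) and (A.11),
$$\Pi(d^+)\ge G(f_t)-\mathcal E(f_t)\ge\Pi(\hat d_1^{\,k})+t|J(d)|/2-Ct^2\sigma^{2+\kappa}-4\eta_n .$$
Take $t$ to be a small multiple of $\sigma^{-2-\kappa}$. Since $\eta_n=o(\sigma^{-2-\kappa})$, the increase in $\Pi$ is at least $c\sigma^{-2-\kappa}$.

At every other iteration, $\Pi$ falls by at most $2\eta_n$. As $0\le\Pi\le1$, the number of $k<K$ with $\operatorname{dist}(\hat d_1^{\,k},d)\le\delta$ is at most $C\sigma^{2+\kappa}(1+K\eta_n)$. This proves (b).

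For (c), note that $V^*-V(d_1,d_2)\ge E[|\Delta|I(d_1\ne d_1^*)]$. Since $P(\Delta=0)=0$, this is at least some $\delta'>0$ whenever $\operatorname{dist}(d_1,d_1^*)>\delta$. Apply (b) to $d_1^*$. At a fixed point $\Pi$ does not increase, so its first rule must be farther than $\delta$ from $d_1^*$. ∎

### Proof of Theorem 3.4

We have $G_d(f)\le E(D_df)-\lambda_1\|f\|^2$, with equality if $|f|\le1$. The right side is maximized by $c_\Lambda\bar k*(\rho D_d)$, where $c_\Lambda=\pi^{p/2}/(2\Lambda)$. This function is bounded by $1/2$, so
$$Td=c_\Lambda\,\bar k*(\rho D_d),\qquad T_*=c_\Lambda\,\bar k*(\rho\Delta). \tag{A.12}$$
Let $\xi\sim N(0,I_p/2)$. By (2.1), (3.2) and uniform continuity,
$$\frac2{c_\Lambda}\hat f_1^{\,k+1}(x)=\rho(x)\big\{\Gamma(x)+g(x)\,E_\xi\,\hat d_1^{\,k}(x+\xi/\sigma)\big\}+o(1), \tag{A.13}$$
uniformly in $x$ and $k$. Also $\hat d_1^{\,0}=d_1^*$, for large $n$, on any compact subset of $\{\rho\Delta\ne0\}$.

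(a) Since $\rho\Delta$ is $C^2$, (3.1) and (A.12) give
$$\sigma\hat f_1^{\,0}(x_0+z/\sigma)\to c_\Lambda\rho(x_0)\nabla\Delta(x_0)^\top z.$$
This proves the case $k=0$. If the claim holds for $k$, dominated convergence shows that (A.13), evaluated at $x_0+z/\sigma$, tends to
$$\rho(x_0)\big[\Gamma(x_0)+g(x_0)\{2\Phi(\sqrt2(\nu^\top z+kv))-1\}\big].$$
This has the sign of $\nu^\top z+(k+1)v$.

(b) Let $S$ be a compact subset of $\{\rho\Delta>0\}$, and write $S^s$ for its closed $s$-neighborhood. Choose $r,b>0$ with $\rho\Delta\ge b$ on $S^r$. Choose $L$ with $(b+\sup\rho)\Pr(|\xi|>L)\le b/2$.

Suppose that $\hat d_1^{\,k}=1$ on $S^s$, where $L/\sigma\le s\le r$. Then $\rho D_{\hat d_1^k}\ge b$ on $S^s$, and $\rho D_{\hat d_1^k}\ge-\sup\rho$ elsewhere. By (A.12) and (3.2), $\hat d_1^{\,k+1}=1$ on $S^{s-L/\sigma}$. Thus $\hat d_1^{\,k}=1$ on $S$ for all $k\le r\sigma/L$. The same argument applies to $\{\rho\Delta<0\}$. Exhaust both sets by compact subsets and use (A.7).

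(c) Consider a component on which $\Gamma>0$; the other sign is symmetric. Let $x_*$ be a point of it with $\Delta(x_*)>0$, and let $S_0$ be any compact subset of it. There are a compact set $S$ in the component and a number $\ell<\infty$ such that every point of $S_0$ is joined to $x_*$ by a polygonal path in $S$ of length at most $\ell$.

Put $b=\min_S\rho\Gamma>0$. Near its boundary, a ball of large radius approximates a half-space. We can therefore choose $L$ large and then $s>0$ small so that
$$\Pr(|z+\xi|\le L)\ge\frac12-\frac b{4(1+\sup\rho g)}\qquad\text{for all }|z|\le L+s .$$
Suppose that $\hat d_1^{\,k}=1$ on the ball of radius $L/\sigma$ about some $y\in S$. Whatever values the rule takes elsewhere, (A.13) is at least $b/2-o(1)$ on the concentric ball of radius $(L+s)/\sigma$. Hence $\hat d_1^{\,k+1}=1$ on this larger ball.

A ball of radius $L/\sigma$ centered in $S$ that is assigned treatment 1 thus keeps that treatment forever. One iteration later, the same is true of every such ball whose center is within $s/\sigma$ of its center. The ball about $x_*$ is assigned treatment 1 at $k=0$. Following the paths, we find that $\hat d_1^{\,k}=1$ on $S_0$ for all $k\ge\ell\sigma/s+1$.

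Since $P(\Gamma=0)=0$, finitely many such compact sets carry probability arbitrarily close to one. Together with (A.7), this proves (c). ∎

### Proofs of Proposition 3.5 and Theorem 3.6

At each $x$,
$$2Q(x,d_1^\dagger)\ge(Q+Q^0)(x,d_1^\dagger)\ge(Q+Q^0)(x,d_1^*)=(2Q-B)(x,d_1^*)\ge Q(x,d_1^*).$$
Taking expectations gives both inequalities of Proposition 3.5. Sharpness follows from Section 4 as $\epsilon\to0$.

For Theorem 3.6, the proof of Proposition 3.1 showed that (3.1) holds at every iterate. If $\kappa>0$, then $E|T_*-d_1^*|\to0$. If $\kappa=0$, then $T_*\to c_\Lambda\rho\Delta$ uniformly. In either case $\sup_k\operatorname{dist}(\hat d_1^{\,k},d_1^*)\to0$, and the bound following (A.7) completes the proof. ∎

## References

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya* 7, 345–356.

Bungert, L., Laux, T. and Stinson, K. (2024). A mean curvature flow arising in adversarial training. arXiv:2404.14402.

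Cycon, H. L., Froese, R. G., Kirsch, W. and Simon, B. (1987). *Schrödinger Operators*. Springer.

Esedoḡlu, S. and Otto, F. (2015). Threshold dynamics for networks with arbitrary surface tensions. *Comm. Pure Appl. Math.* 68, 808–864.

Fudenberg, D. and Levine, D. K. (1993). Self-confirming equilibrium. *Econometrica* 61, 523–545.

Hunter, D. R. and Lange, K. (2004). A tutorial on MM algorithms. *Amer. Statist.* 58, 30–37.

Ishii, H., Pires, G. E. and Souganidis, P. E. (1999). Threshold dynamics type approximation schemes for propagating fronts. *J. Math. Soc. Japan* 51, 267–308.

Kallus, N. (2021). More efficient policy learning via optimal retargeting. *J. Amer. Statist. Assoc.* 116, 646–658.

Laha, N., Chapagain, N., Cicherski, V. and Sonabend-W, A. (2025). On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285.

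Laha, N., Sonabend-W, A., Mukherjee, R. and Cai, T. (2024). Finding the optimal dynamic treatment regimes using smooth Fisher consistent surrogate loss. *Ann. Statist.* 52. arXiv:2111.02826.

Liu, Y., Wang, Y., Kosorok, M. R., Zhao, Y. and Zeng, D. (2018). Augmented outcome-weighted learning for estimating optimal dynamic treatment regimens. *Stat. Med.* 37, 3776–3788.

Merriman, B., Bence, J. K. and Osher, S. J. (1994). Motion of multiple junctions: a level set approach. *J. Comput. Phys.* 112, 334–363.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Stat. Soc. B* 65, 331–355.

Perdomo, J., Zrnic, T., Mendler-Dünner, C. and Hardt, M. (2020). Performative prediction. *Proc. ICML*.

Rockwell, E. M., Kosorok, M. R. and Freeman, N. L. B. (2026). Backward Bayesian outcome weighted learning. arXiv:2608.00317.

Steinwart, I. and Christmann, A. (2008). *Support Vector Machines*. Springer.

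Steinwart, I. and Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. *Ann. Statist.* 35, 575–607.

Wang, Z. (2026). A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204.

Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 177–184.

Ye, H., Zhou, W., Zhu, R. and Qu, A. (2023). Stage-aware learning for dynamic treatments. arXiv:2310.19300.

Zhao, Y.-Q., Zeng, D., Laber, E. B. and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *J. Amer. Statist. Assoc.* 110, 583–598.

Zhao, Y., Zeng, D., Rush, A. J. and Kosorok, M. R. (2012). Estimating individualized treatment rules using outcome weighted learning. *J. Amer. Statist. Assoc.* 107, 1106–1118.
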